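# Inconsistency of Spectral Hypergraph Partitioning below a Logarithmic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghoshdastidar and Dukkipati showed that spectral partitioning with the normalized hypergraph Laplacian is consistent when $\delta^2d$ grows faster than $\ln n$. Here $d$ is the expected degree and $\delta$ is the population eigen-gap. For graphs the logarithm is unnecessary. We prove that it is necessary for non-uniform hypergraphs, and we find its coefficient. For two equal classes, bounded edge sizes and $(\ln n)^6\le d\le n/\ln n$, the algorithm has an all-or-nothing transition at
$$\delta\sqrt d=\sigma\sqrt{2\ln n}+O(1),$$
where $\sigma^2$ is the variance of the reciprocal edge size at a node. Above this point it misclassifies $o(n)$ nodes. Below it, it misclassifies $n/2-o(n)$ nodes, however the $k$-means centres are chosen. The failure can occur even when the algorithm succeeds on each edge size separately and exact recovery is possible in polynomial time. It is caused by the self-loops implicit in the Laplacian, and it disappears when they are deleted.

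## 1. Introduction

A standard way to partition a hypergraph is to cluster the rows of the leading eigenvectors of the normalized Laplacian of Zhou, Huang and Schölkopf (2007). The guarantee available for this method comes from the matrix Bernstein inequality, and it carries a logarithm of the number of nodes. Such logarithms can often be removed by a finer analysis. This paper shows that this one cannot.

### Graph partitioning and the stochastic block model

Consider a planted bisection of a graph with expected degree $d\gg\ln n$, and let $\delta$ be the eigen-gap of the population normalized Laplacian. The adjacency matrix and the normalized Laplacian concentrate without logarithmic loss (Lei and Rinaldo, 2015; Deng, Ling and Strohmer, 2021). Spectral clustering is therefore weakly consistent as soon as $\delta^2d\to\infty$.

The unnormalized Laplacian behaves differently, because its extreme eigenvalues follow its extreme diagonal entries (Bandeira, 2018; Campbell, Luh and O'Rourke, 2022, 2026). Deng, Ling and Strohmer observed numerically that its informative eigenvector need not be the second one. Kawamoto and Kabashima (2015) studied localized eigenvectors at bounded degree by methods of statistical physics.

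### Hypergraph partitioning

Ghoshdastidar and Dukkipati (2017), cited below as [GD], introduced a planted model for non-uniform hypergraphs. They proved that the Laplacian $L$ and its population version $\mathcal L$ satisfy $\|L-\mathcal L\|\le12\sqrt{\ln n/d}$ [GD, Lemma 4.6]. For balanced classes and a constant-factor $k$-means routine, they deduced that $O(n\ln n/(\delta^2d))$ nodes are misclassified [GD, Corollary 4.3]. They noted that their result is suboptimal for graphs, and asked what sharper concentration would give for hypergraphs.

Sharper concentration is now known for adjacency matrices with the diagonal removed. See Ahn, Lee and Suh (2018) for uniform hypergraphs, and Dumitriu, Wang and Zhu (2021) and Deng, Xu and Ying (2023) for non-uniform ones. Wang (2023) studies exact recovery with such a matrix and its normalized version. Fernandez, Stephan and Zhu (2026) reach the Kesten–Stigum bound with a non-backtracking operator. On non-uniform hypergraphs all these matrices differ from $L$, so the following question remains.

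*Question:* How large must $\delta^2d$ be for the algorithm of [GD] itself to be consistent?

### Contributions

We answer the question for two equal classes, up to an additive constant in $\delta\sqrt d$. The threshold is $\delta^2d\approx2\sigma^2\ln n$, where $\sigma$ vanishes exactly for uniform hypergraphs. We also show that $\sqrt d\,\|L-\mathcal L\|=\sigma\sqrt{2\ln n}+O(1)$, so the concentration bound of [GD] has the right order. We know of no earlier lower bound of this kind for non-uniform hypergraphs.

The location of the threshold has a simple explanation. The diagonal of $L$ records the mix of edge sizes at each node, and degree normalization does not cancel its fluctuations. As for unnormalized graph Laplacians, the most atypical node creates an extreme eigenvalue.

This does not yet show that the algorithm fails. Row normalization removes the peak of a localized eigenvector, and $k$-means then acts on its tail. The tail has negligible norm, so norm bounds do not prevent it from separating the classes perfectly. The main work of the paper is to prove that *every* level set of the rescaled second eigenvector is uncorrelated with the planted partition.

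### Organization

Sections 2 and 3 describe the algorithm and the model. Section 4 states the main result and reduces it to a series of lemmas. Section 5 treats special cases, and Section 6 concludes. The lemmas and corollaries are proved in the appendices.

### Notations

We write $\ell=\ln n$. For vectors we use the *normalized* inner product $\langle u,v\rangle=\frac1n\sum_iu_iv_i$ and its norm $\|u\|$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the usual Frobenius norm. The all-ones vector is $\mathbf 1$, and $\Pi_v=vv^T/n$. The vector $v_R$ agrees with $v$ on $R$ and vanishes elsewhere. The indicator vector of $\{i:v_i>\theta\}$ is $1\{v>\theta\}$.

The abbreviation w.h.p. means with probability $1-o(1)$. Positive constants $C,c,C_0,C_1,\dots$ depend only on $\mathcal M$ and $c_0$ from Section 3.1. All inequalities are asserted for large $n$.

## 2. Spectral Hypergraph Partitioning

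Let $(\mathcal V,\mathcal E)$ be a hypergraph on $\mathcal V=\{1,\dots,n\}$, and let $h_e$ be the indicator of $e\in\mathcal E$. Let $D$ be the diagonal matrix of degrees, and put
$$A_{ij}=\sum_{e\ni i,j}\frac{h_e}{|e|},\qquad L=I-D^{-1/2}AD^{-1/2}.$$
The case $i=j$ is included, so $A$ is the adjacency matrix of a weighted graph with self-loops. For two classes, the method of [GD] is as follows.

> **Algorithm 1.**
> 1. Compute $X\in\mathbb R^{n\times2}$, whose columns are orthonormal eigenvectors for the two smallest eigenvalues of $L$.
> 2. Scale the rows of $X$ to unit length, obtaining $\overline X$.
> 3. Find two centres by $k$-means on the rows of $\overline X$.
> 4. Label each node by the centre nearer to its row, with ties going to the first centre.

In the positive results we assume that the $k$-means cost is within a constant factor of the optimum. The negative results hold for arbitrary centres, even ones chosen with knowledge of the planted partition.

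For planted labels $\psi\in\{\pm1\}^n$ and output $\psi'\in\{\pm1\}^n$, the number of errors up to relabelling is
$$\mathsf{Err}=\tfrac n2\big(1-|\langle\psi,\psi'\rangle|\big).$$
Random guessing gives $n/2-o(n)$.

## 3. Planted Partition in Random Hypergraphs

### 3.1. The model

We use the balanced model of [GD, Section 5.2] with two classes, and allow the signal to depend on $n$ and on the edge size. Let $n$ be even and $\langle\mathbf 1,\psi\rangle=0$. Fix a finite set $\mathcal M\subset\{2,3,\dots\}$ with maximum $M$. For $m\in\mathcal M$, the $m$-subsets of $\mathcal V$ are edges independently. The probability is $q_m+p_m$ for a subset inside one class and $q_m$ otherwise, where $p_m,q_m\ge0$.

The expected degrees and their proportions are
$$d_m=q_m\binom{n-1}{m-1}+p_m\binom{n/2-1}{m-1},\qquad d=\sum_md_m,\qquad\pi_m=\frac{d_m}d.$$
Throughout the paper we assume, for a fixed $c_0>0$, that
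$$\pi_m\ge c_0\quad(m\in\mathcal M),\qquad \ell^6\le d\le n/\ell.\tag{1}$$
In particular $q_m+p_m\le Cd/n^{m-1}\le C/\ell$. Define
$$\mu=\sum_m\frac{\pi_m}m,\qquad\sigma^2=\sum_m\pi_m\Big(\frac1m-\mu\Big)^2.$$
Then $\mu\le1/2$ and $\sigma<1/4$. If $|\mathcal M|=1$ then $\sigma=0$, and otherwise $\sigma\ge c$.

The population Laplacian is $\mathcal L=I-\mathsf E[A]/d$. The gap between its second and third eigenvalues is the identifiability parameter of [GD]:
$$\delta=\frac n{2d}\sum_m\frac{p_m}m\binom{n/2-2}{m-2}=\frac{n}{(n-2)d}\sum_m\Big(1-\frac1m\Big)p_m\binom{n/2-1}{m-1}.\tag{2}$$

### 3.2. The random hypergraph Laplacian

Let $B$ be the off-diagonal part of $A$. Then
$$A=\mu D+F+B,\qquad F\text{ diagonal},\quad F_{ii}=\sum_{e\ni i}h_e\Big(\frac1{|e|}-\mu\Big).$$
Each $F_{ii}$ has mean zero and variance $\sigma^2d\,(1-O(1/\ell))$. For uniform hypergraphs $F=0$.

Put $\beta=\sum_m\frac{q_m}m\binom{n-2}{m-2}$ and $\alpha=\delta+n\beta/d$, and define $N$ by
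$$B=\alpha d\,\Pi_{\mathbf 1}+\delta d\,\Pi_\psi+N.\tag{3}$$
The first two terms agree with $\mathsf E[B]$ off the diagonal. Hence $N=B-\mathsf E[B]-\nu I$, where $\nu=\beta+2\delta d/n=O(1/\ell)$. Comparing row sums gives $\alpha=1-\mu+\nu/d$, so $0\le\delta\le\alpha\le1$.

## 4. Threshold for Spectral Hypergraph Partitioning

### 4.1. The main result

We first show that $F$ accounts for the deviation of $L$ from $\mathcal L$, up to an error with no logarithm.

**Lemma 4.1.** *The following hold w.h.p.*

*(i) $\|N\|$, $\|F\mathbf 1\|$ and $\|(D-dI)\mathbf 1\|$ are at most $C\sqrt d$, and $\|D-dI\|\le C\sqrt{d\ell}$.*

*(ii) $\|F\|\le\sqrt d\,(\sigma\sqrt{2\ell}+1)$. At least two nodes have $F_{ii}\ge\sqrt d\,(\sigma\sqrt{2\ell}-C)$. At most $n\ell^{-3}$ nodes have $|F_{ii}|>\sqrt d\,\ell^{1/4}$.*

*(iii) $\|L-\mathcal L+F/d\|\le C/\sqrt d$. Consequently $\sqrt d\,\|L-\mathcal L\|=\sigma\sqrt{2\ln n}+O(1)$.*

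The signal $\delta$ thus competes with diagonal noise of size $\sigma\sqrt{2\ln n/d}$. The main theorem says that the larger of the two decides the outcome.

**Theorem 4.2.** *Assume (1) and $|\mathcal M|\ge2$. There is a constant $C_0$ such that Algorithm 1 satisfies the following.*

*(a) If $\delta\sqrt d\ge\sigma\sqrt{2\ln n}+C_0$, then $\mathsf{Err}=O_{\mathsf P}\big(n/(\delta^2d)\big)$. In particular $\mathsf{Err}/n\to0$ in probability.*

*(b) If $\delta\sqrt d\le\sigma\sqrt{2\ln n}-C_0$, then $\mathsf{Err}/n\to1/2$ in probability, uniformly over the choice of eigenvectors and centres.*

Part (b) limits every possible improvement of the consistency theorem of [GD].

**Corollary 4.3.** *Let $0<a<1/8$ and $\ell^6\le d\le n/\ell$. There is a model with two fixed edge sizes, expected degree $d$ and $\delta^2d=a\ln n$, on which $\mathsf{Err}/n\to1/2$ in probability.*

The loss is a property of the algorithm, and a small change removes it. Let $D_\circ$ be the diagonal matrix of row sums of $B$, and let $L_\circ=I-D_\circ^{-1/2}BD_\circ^{-1/2}$. Since $D_\circ-B=D-A$, the matrices $L$ and $L_\circ$ are two normalizations of the same quadratic form. The next statement is a routine consequence of known concentration bounds, and we record it for comparison.

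**Corollary 4.4.** *If $\delta^2d\to\infty$, then Algorithm 1 with $L_\circ$ in place of $L$ has $\mathsf{Err}=O_{\mathsf P}(n/(\delta^2d))$.*

### 4.2. Proof of Theorem 4.2

The proof has four steps.

1. Above the threshold, a corrected version of $\psi$ is close to the leading eigenspace.
2. Below the threshold, almost all edges belong to a hypergraph independent of $\psi$. This hypergraph determines a family of low-dimensional subspaces, all uncorrelated with $\psi$.
3. Outside a small set of nodes, the second eigenvector is close to one of these subspaces, at a scale adapted to its tail.
4. At that same scale, no short interval contains many entries of the eigenvector. The approximation therefore preserves its level sets.

Let $1=\rho_1\ge\rho_2\ge\cdots$ be the eigenvalues of $I-L$. By Lemma 4.1, $I-L$ is within $C/\sqrt d$ of $\mu I+F/d+\alpha\Pi_{\mathbf 1}+\delta\Pi_\psi$. Weyl's inequalities give, w.h.p.,
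$$\begin{aligned}\sigma\sqrt{2\ell}-C_1\le\sqrt d\,(\rho_2-\mu)&\le\sigma\sqrt{2\ell}+\delta\sqrt d+C_1,\\ \sqrt d\,(\rho_3-\mu)&\le\sigma\sqrt{2\ell}+C_1.\end{aligned}\tag{4}$$
Part (a) is contained in the next lemma, which also allows $|\mathcal M|=1$.

**Lemma 4.5.** *If $\delta\sqrt d\ge\sigma\sqrt{2\ell}+C_1+1$ and $\delta^2d\to\infty$, then $\mathsf{Err}=O_{\mathsf P}(n/(\delta^2d))$.*

For the rest of this section we assume that $|\mathcal M|\ge2$ and $\delta d\le\sqrt{d\ell}$, as is the case in part (b). Call a pair $(\tau,x)$ *admissible* if
$$Ax=(\mu+\tau/d)Dx,\qquad\max\{\sigma\sqrt{d\ell},\ \delta d+C_2\sqrt d\}\le\tau\le\sqrt{d\ell}.\tag{5}$$
The constant $C_2\ge1$ is fixed in the proof of Lemma 4.8. With $J=\tau(I-D/d)$, the equation in (5) reads
$$\tau x=(B+F+J)x,\qquad\text{where }\|J\|\le C\ell\text{ w.h.p.}\tag{6}$$
We will prove that
$$\sup_{(\tau,x)\text{ admissible}}\ \sup_{\theta\in\mathbb R}\ \big|\langle\psi,1\{x>\theta\}\rangle\big|\to0\quad\text{in probability.}\tag{7}$$

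**Separating the planted edges.** The law of the quantity in (7) is the same for every balanced $\psi$. We may therefore take $\psi$ uniformly random among balanced vectors.

Give each possible edge $e$ an independent uniform variable $\omega_e\in[0,1]$. Put $e$ in $\mathcal E_0$ if $\omega_e\le q_{|e|}$. Put it in $\mathcal E_1$ if it lies inside one class and $q_{|e|}<\omega_e\le q_{|e|}+p_{|e|}$. Then $\mathcal E=\mathcal E_0\sqcup\mathcal E_1$ has the right law, and $\mathcal E_0$ is independent of $\psi$.

Split $B=B_0+B_1$ accordingly. Split $F=F_0+F_1$ in the same way, centring each part given $\psi$. Finally write $N=N_0+N_1$, where
$$N_0=B_0-n\beta\,\Pi_{\mathbf 1},\qquad N_1=B_1-\delta d\,(\Pi_{\mathbf 1}+\Pi_\psi).$$
The matrices $N_0$ and $F_0$ are functions of $\mathcal E_0$ alone.

**Lemma 4.6.** *W.h.p. every node lies in at most $C\sqrt{d\ell}$ edges of $\mathcal E_1$, and $\|N_1\|+\|F_1\|\le C\sqrt d\,\ell^{-3/4}$.*

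Call $U\subset\mathcal V$ *small* if $|U|\le n\ell^{-9/4}$, and write $R=\mathcal V\setminus U$. There are at most $\exp(Cn\ell^{-9/4}\ln\ell)$ small sets.

For a small $U$ and an integer $1\le t\le n$, let $G_{U,t}$ be the inverse of the $R\times R$ block of $tI-F_0-N_0$, padded with zeros. If the block is singular, put $G_{U,t}=0$. Define
$$\mathcal S_{U,t}=\{G_{U,t}(N_0y_U+a\mathbf 1):\ y\in\mathbb R^n,\ a\in\mathbb R\}.$$
This space has dimension at most $|U|+1$ and is determined by $U$, $t$ and $\mathcal E_0$.

**Lemma 4.7.** *W.h.p., for all small $U$, all $t$, all $v\in\mathcal S_{U,t}$ and all $\theta\in\mathbb R$,*
$$|\langle\psi,v\rangle|\le\ell^{-17/16}\|v\|,\qquad|\langle\psi,1\{v>\theta\}\rangle|\le\ell^{-17/16}.$$

**Choosing the scale.** The norm of $x$ may be dominated by a few entries, so we normalize with a truncated quantity instead. Put
$$\varphi(s)=\min(1,s^2),\qquad\Gamma(v)=\frac dn\sum_i\varphi(v_i).$$
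Fix $K\ge81$. Constants below do not depend on $K$, although the meaning of large $n$ may.

If $x$ has at most $Kn/d$ nonzero entries, then $|\langle\psi,1\{x>\theta\}\rangle|\le K/d$ for every $\theta$. Otherwise, by continuity, we can rescale $x$ so that $\Gamma(x)=K$. Let $U=U(x)$ be the union of three sets:

- the set $U_0=\{i:|x_i|>1\}$;
- the nodes that share an edge of $\mathcal E_1$ with a node of $U_0$;
- the nodes with $|F_{ii}|>\sqrt d\,\ell^{1/4}$.

We have $|U_0|\le Kn/d$. By Lemmas 4.1 and 4.6, $|U|\le CKn\sqrt{\ell/d}+n\ell^{-3}\le CKn\ell^{-5/2}$. So $U$ is small. The next two lemmas refer to this $U$ and its complement $R$.

**Lemma 4.8.** *W.h.p., for every admissible pair with $\Gamma(x)=K$, there is $\hat x\in\mathcal S_{U,\lceil\tau\rceil}$ such that*
$$\tau\|x_R-\hat x\|\le C\sqrt K\,\ell^{-1/16}.$$

**Lemma 4.9.** *W.h.p., for every admissible pair with $\Gamma(x)=K$ and every $\theta\in\mathbb R$,*
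$$\#\{i\in R:\ \tau|x_i-\theta|\le1/4\}\le CK^{-1/8}n.$$

**Completing the proof.** Suppose that $i\in R$, $\tau|x_i-\theta|>1/4$ and $\tau|x_i-\hat x_i|\le1/4$. Then $x_i$ and $\hat x_i$ lie on the same side of $\theta$. Counting the other nodes by Lemmas 4.8 and 4.9, and applying Lemma 4.7 to $\hat x$, we get
$$|\langle\psi,1\{x>\theta\}\rangle|\le\ell^{-17/16}+\ell^{-9/4}+CK\ell^{-1/8}+CK^{-1/8}.$$
Letting $n\to\infty$ and then $K\to\infty$ proves (7).

Now take $C_0=C_1+C_2$ and assume the hypothesis of (b). By (4) and $c\le\sigma<1/4$, w.h.p. the number $\tau=d(\rho_2-\mu)$ satisfies the inequalities in (5). In particular $\rho_2<1$. The first column of $X$ is therefore a multiple of $D^{1/2}\mathbf 1$, which we may take to be positive.

Put $x_i=X_{i2}/X_{i1}$. Then $(\tau,x)$ is admissible, and the $i$th row of $\overline X$ is $(1,x_i)/\sqrt{1+x_i^2}$. The rows thus lie on a semicircle, in the order of the $x_i$.

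Two distinct centres divide the plane along a line, which meets the semicircle at most twice. Equal centres leave one cluster empty. In both cases, one cluster consists of the nodes whose $x_i$ lies in an interval. Its indicator has the form $1\{x>\theta_1\}-1\{x>\theta_2\}$. Since $\langle\psi,\mathbf 1\rangle=0$, (7) gives $\langle\psi,\psi'\rangle\to0$ in probability, uniformly over the eigenvectors and centres. This proves (b). ∎

## 5. Thresholds for Special Cases

### 5.1. Uniform hypergraphs

When there is one edge size, $\sigma=0$, and Lemma 4.5 recovers the behaviour familiar from graphs.

**Corollary 5.1.** *If $|\mathcal M|=1$ and $\delta^2d\to\infty$, then Algorithm 1 has $\mathsf{Err}/n\to0$ in probability.*

### 5.2. Non-uniform hypergraphs

For two sizes $m$ and $m'$, the threshold is
$$\delta^2d\sim2\pi_m\pi_{m'}\Big(\frac1m-\frac1{m'}\Big)^2\ln n.$$
So the logarithm already appears with edges of sizes two and three.

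Call the edges of one size a *layer*. Combining informative layers can destroy the performance of the algorithm, even when all layers have the same relative signal.

**Corollary 5.2.** *Let $|\mathcal M|\ge2$, and suppose that $d_m\ge\ell^6$ and $p_m=\epsilon q_m$ for all $m$, where $1\ll\epsilon^2d\ll\ln n$. On each layer alone, Algorithm 1 has $\mathsf{Err}/n\to0$. On their union it has $\mathsf{Err}/n\to1/2$. Both limits are in probability.*

### 5.3. Failure where exact recovery is possible

*Example.* Let $\mathcal M=\{2,6\}$ and $s=\ell^6$, and choose
$$q_2(n-1)=q_6\binom{n-1}5=s,\qquad p_2\Big(\frac n2-1\Big)=\sqrt s\,\ell^{1/4},\qquad p_6\binom{n/2-1}5=\frac38\sqrt{s\ell}.$$

**Corollary 5.3.** *In this example, a polynomial-time algorithm w.h.p. recovers the partition exactly, while Algorithm 1 has $\mathsf{Err}/n\to1/2$ in probability.*

## 6. Conclusion

For the models studied here, the logarithm can be removed from the error bound of [GD], but not from their concentration bound or their condition for consistency. The sharp condition is $\delta^2d\approx2\sigma^2\ln n$. Deleting the self-loops before normalizing lowers it to $\delta^2d\to\infty$.

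### Note on the scope of the result

The results are asymptotic, and they concern two equal classes and bounded edge sizes. The assumption $d\ge(\ln n)^6$ keeps the planted edges negligible in Lemma 4.8, and we have not optimized the exponent. With more classes, the clusters are no longer intervals in the values of one eigenvector, and our proof of part (b) does not cover that case.

### Extensions

*Question:* Does the transition remain all-or-nothing for all $d\gg\ln n$ and for every fixed number of classes?

*Question:* Inside the critical window, does the success probability follow a Gumbel law, as the results of Campbell, Luh and O'Rourke suggest?

## Appendix A. Proofs for Lemmas in Section 4

We use the scalar and matrix Bernstein inequalities (Tropp, 2012) and the following four results.

**(T1)** (Dumitriu, Wang and Zhu, 2021, Theorem 3.1.) Fix $m$, and consider an $m$-uniform hypergraph with independent edges. Suppose that $d^*=\binom n{m-1}\max_e\mathsf E[h_e]\ge\ln n$. Form the matrix with zero diagonal whose $(i,j)$ entry counts the edges containing $i$ and $j$. W.h.p. it is within $O(\sqrt{d^*})$ of its mean in spectral norm.

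**(T2)** (Feller, 1943.) Let $\xi$ be a sum of independent centred variables bounded by 1, with variance $s^2$. If $u\to\infty$ and $u^3/s\to0$, then $\mathsf P(\xi>us)\sim e^{-u^2/2}/(u\sqrt{2\pi})$.

**(T3)** (Esseen, 1968.) For independent $\xi_j$ with independent copies $\xi_j'$,
$$\sup_a\mathsf P\Big(\Big|\sum_j\xi_j-a\Big|\le1\Big)\le C\Big(\sum_j\mathsf E\,\varphi(\xi_j-\xi_j')\Big)^{-1/2}.$$

**(T4)** (The Vapnik–Chervonenkis inequality; see Boucheron, Bousquet and Lugosi, 2005, Section 3.) Take $s$ independent random points, and a class of sets that cuts at most $\chi$ subsets from any $s$ points. With probability at least $1-e^{-2\epsilon^2s}$, the number of points in every set of the class is within $2\sqrt{2s\ln(2\chi)}+\epsilon s$ of its mean. The proof, by symmetrization and bounded differences, does not need identical distributions.

### A.1. Proof of Lemma 4.1

(i) Let $B^{(m)}$ be the contribution of edges of size $m$ to $B$. By (T1), $\|B^{(m)}-\mathsf EB^{(m)}\|\le C\sqrt d$, which bounds $\|N\|$. The degrees in layer $m$ form the vector $\frac m{m-1}B^{(m)}\mathbf 1$, so this vector is within $C\sqrt d$ of its mean. Both $F\mathbf 1$ and $(D-dI)\mathbf 1$ are bounded combinations of these centred vectors. The bound on $\|D-dI\|$ follows from Bernstein's inequality and a union bound.

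(ii) We may assume $\sigma\ge c$, since otherwise $F=0$. Bernstein's inequality gives
$$\mathsf P(|F_{ii}|>t)\le2\exp\Big(-\frac{t^2}{2\sigma^2d+2t/3}\Big).$$
At $t=\sqrt d\,(\sigma\sqrt{2\ell}+1)$ this is at most $2e^{-\ell-\sqrt\ell}$, which bounds $\|F\|$. At $t=\sqrt d\,\ell^{1/4}$ it is at most $2e^{-c\sqrt\ell}$, and Markov's inequality gives the last claim.

For the lower bound, fix a set $S$ of $\lfloor n/\ell\rfloor$ nodes. For $i\in S$ write $F_{ii}=F_i'+F_i''$, where $F_i'$ is the centred contribution of the edges that meet $S$ only in $i$. The variance of $F_i''$ is $O(d/\ell)$. By Bernstein's inequality, w.h.p. $|F_i''|\le C\sqrt d$ for all $i\in S$.

The $F_i'$ are independent, with variances $\sigma^2d\,(1-O(1/\ell))$. By (T2) with $u=\sqrt{2\ell}-1$, each exceeds $\sqrt d\,(\sigma\sqrt{2\ell}-1)$ with probability at least $ce^{\sqrt{2\ell}}/(n\sqrt\ell)$. The expected number of exceedances tends to infinity, so w.h.p. there are at least two.

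(iii) We have
$$I-L=\mu I+D^{-1}F+D^{-1/2}BD^{-1/2},\qquad I-\mathcal L=\mu I+\alpha\Pi_{\mathbf 1}+\delta\Pi_\psi-\frac\nu dI.$$
By (i) and (ii), $\|D^{-1}F-F/d\|\le C\ell/d\le C/\sqrt d$ and $\|D^{-1/2}ND^{-1/2}\|\le C/\sqrt d$.

For $v\in\{\mathbf 1,\psi\}$ put $v'=(D/d)^{-1/2}v$. Then $\|v'-v\|\le C\|(D-dI)\mathbf 1\|/d\le C/\sqrt d$. Hence $dD^{-1/2}\Pi_vD^{-1/2}=\Pi_{v'}$ is within $C/\sqrt d$ of $\Pi_v$. Substituting (3) proves the claim. ∎

### A.2. Proof of Lemma 4.5

The available eigenvalue gap is only $d^{-1/2}$, so we first improve the test vector $\psi$. Similar one-step approximations are used by Deng, Ling and Strohmer (2021).

Put $\rho_*=\mu+\delta$ and $Y=F-\delta(D-dI)$, so that $A-\rho_*D=B+Y-\delta dI$. Let
$$r=(A-\rho_*D)\psi=(N+Y)\psi,\qquad\tilde\psi=\psi+\frac r{\delta d}.$$
Then
$$(A-\rho_*D)\tilde\psi=\frac{(B+Y)r}{\delta d}.\tag{8}$$

Both $Y_{ii}$ and $r_i+\nu\psi_i$ have the form $\sum_{e\ni i}c_e(h_e-\mathsf Eh_e)$ with bounded coefficients. Their fourth moments are therefore $O(d^2)$. It follows that $\|r\|=O_{\mathsf P}(\sqrt d)$ and $\|Yr\|=O_{\mathsf P}(d)$.

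The variables $\langle\mathbf 1,r\rangle$ and $\langle\psi,r\rangle$ have mean $O(\nu)$ and variance $O(d/n)$, so they are $O_{\mathsf P}(1)$. By (3), $\|Br\|=O_{\mathsf P}(d)$. For $v=(D/d)^{1/2}\tilde\psi$, equation (8) now gives
$$\|(I-L-\rho_*I)v\|=O_{\mathsf P}\big(1/(\delta d)\big).$$

By (4), $\rho_*-\rho_j\ge d^{-1/2}$ for all $j\ge3$. Put $\epsilon=1/(\delta\sqrt d)$. Then $v$ is within $O_{\mathsf P}(\epsilon)$ of the column space of $X$, and $\|v-\psi\|=O_{\mathsf P}(\epsilon)$. Since $\rho_3<1$, this space also contains $(D/d)^{1/2}\mathbf 1$, which is within $C/\sqrt d\le C\epsilon$ of $\mathbf 1$. Hence there is an orthogonal $2\times2$ matrix $Q$ with
$$\|\sqrt n\,X-[\mathbf 1\ \ \psi]\,Q\|_F^2=O_{\mathsf P}(\epsilon^2n).\tag{9}$$

We finish as in [GD, Lemmas 4.7 and 4.9]. By (9), the normalized rows have total squared distance $O_{\mathsf P}(\epsilon^2n)$ from the ideal points $(1,\psi_i)Q/\sqrt2$. The $k$-means cost is within a constant factor of the optimum, so the assigned centres satisfy the same bound. Thus all but $O_{\mathsf P}(\epsilon^2n)$ nodes have their centre at distance less than $1/\sqrt2$ from their ideal point. The two ideal points are $\sqrt2$ apart, so two such nodes from different classes cannot share a centre. ∎

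### A.3. Proof of Lemma 4.6

Condition on $\psi$. The edges of $\mathcal E_1$ are independent. By (2), the expected degree $d'$ in $\mathcal E_1$ satisfies $d'\le2\delta d\le2\sqrt{d\ell}$. Bernstein's inequality gives the degree bound.

An edge $e$ contributes to $B_1$ a symmetric matrix of norm at most 1, supported on $e\times e$. The square of this matrix is dominated by the coordinate projection onto $e$. Hence the matrix variance of $B_1-\mathsf EB_1$ is at most $d'$. Each entry of $F_1$ also has variance at most $d'$. The Bernstein inequalities give, w.h.p.,
$$\|N_1\|+\|F_1\|\le C(\sqrt{d'\ell}+\ell)\le Cd^{1/4}\ell^{3/4}\le C\sqrt d\,\ell^{-3/4}.$$
The last step uses $d\ge\ell^6$. ∎

### A.4. Proof of Lemma 4.7

Condition on $\mathcal E_0$. The spaces $\mathcal S_{U,t}$ are then fixed, and $\psi$ is still uniform among balanced vectors. Independent signs are balanced with probability at least $1/(n+1)$. So for fixed $v$ with $\|v\|\le1$, Hoeffding's inequality gives
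$$\mathsf P\big(|\langle\psi,v\rangle|>\tfrac12\ell^{-17/16}\big)\le2(n+1)\exp(-n\ell^{-17/8}/8).\tag{10}$$

The unit sphere of $\mathcal S_{U,t}$ has a $\frac12$-net with at most $5^{|U|+1}$ points. The sets $\{i:v_i>\theta\}$ with $v\in\mathcal S_{U,t}$ have VC dimension at most $|U|+2$. By Sauer's lemma there are at most $(en/(|U|+2))^{|U|+2}$ of them.

Over all $U$ and $t$, the net points and indicator vectors number at most $\exp(Cn\ell^{-9/4}\ln\ell)$. Since $9/4>17/8$, a union bound in (10) covers them all. Passing from the nets to the spheres costs a factor of 2. ∎

### A.5. Proof of Lemma 4.8

Work on the events of Lemmas 4.1, 4.6 and 4.7. Put $t=\lceil\tau\rceil$, $G=G_{U,t}$ and $z=x_{\mathcal V\setminus U_0}$. Then $\|z\|\le\sqrt{K/d}$, and $z=x$ on $R$.

No edge of $\mathcal E_1$ meets both $R$ and $U_0$, so $B_1x=B_1z$ on $R$. On the coordinates in $R$, equation (6) therefore becomes
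$$(tI-F_0-N_0)x_R=N_0x_U+a\mathbf 1+b\psi+w,\tag{11}$$
where $a$ is a scalar and
$$b=\delta d\,\langle\psi,z\rangle,\qquad w=\big(N_1+F_1+J+(t-\tau)I\big)z.$$
By (6) and Lemma 4.6, $\|w\|\le C\sqrt K\,\ell^{-3/4}$.

We have $\|N_0\|\le C\sqrt d$, and $|(F_0)_{ii}|\le2\sqrt d\,\ell^{1/4}$ for $i\in R$. Both bounds are $o(\tau)$. So the block defining $G$ is invertible, and $\|G\|\le2/\tau$. Applying $G$ to (11) gives
$$x_R=\hat x+bG\psi+Gw,\qquad\hat x=G(N_0x_U+a\mathbf 1)\in\mathcal S_{U,t}.\tag{12}$$
Since $|b|\le\tau\sqrt{K/d}$, this also gives $\|\hat x\|\le C\sqrt{K/d}$.

It remains to show that $b$ is small. This is where we use that the eigenvalue lies above the informative one. We have $tG\psi-\psi_R=G(F_0+N_0)\psi_R$, and
$$\|(F_0+N_0)\psi_R\|\le\|F\mathbf 1\|+\|F_1\|+\|N_0\|\le C\sqrt d.$$
Hence $\tau\|G\psi\|\le1+C_3\sqrt d/\tau$, where $C_3$ depends on neither $K$ nor $C_2$. Set $C_2=C_3+1$. By (5),
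$$\delta d\,\|G\psi\|\le\frac{\delta d+C_3\sqrt d}\tau\le1-\frac{\sqrt d}\tau\le1-\ell^{-1/2}.\tag{13}$$

Substituting $z=z_U+x_R$ and (12) into the definition of $b$ gives
$$b=\delta d\,\big(\langle\psi,z_U\rangle+\langle\psi,\hat x\rangle+b\langle\psi,G\psi\rangle+\langle\psi,Gw\rangle\big).$$
By Cauchy–Schwarz, $|\langle\psi,z_U\rangle|\le\ell^{-9/8}\sqrt{K/d}$. By Lemma 4.7, $|\langle\psi,\hat x\rangle|\le C\ell^{-17/16}\sqrt{K/d}$. Using (13) and $\delta d\le\tau\le\sqrt{d\ell}$, we obtain
$$\ell^{-1/2}|b|\le C\sqrt K\,\ell^{1/2-17/16}+2\|w\|\le C\sqrt K\,\ell^{-9/16}.$$
Thus $|b|\le C\sqrt K\,\ell^{-1/16}$. Finally, (12) gives $\tau\|x_R-\hat x\|\le2|b|+2\|w\|$. ∎

### A.6. Proof of Lemma 4.9

We combine a small-ball estimate with a uniform bound over low-dimensional families. This general strategy is familiar from the no-gaps delocalization of Rudelson and Vershynin (2016). Throughout this subsection we condition on $\psi$.

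For $W\subset\mathcal V$ and $i\in W$, define
$$Z_i^W(v)=\sum_{e:\ i\in e\subset W}h_e\bigg(\frac1{|e|}\sum_{j\in e\setminus\{i\}}v_j-\theta\Big(\rho-\frac1{|e|}\Big)\bigg).$$
The dependence on the real parameters $\theta$ and $\rho$ is left implicit.

**Lemma A.1.** *Fix $\kappa\ge1$ and a set $W$ with $|W|\ge n/2$. Let $\mathcal T$ be a deterministic linear space of pairs $(v,u)$ of vectors supported on $W$, with $\dim\mathcal T\le n/\ell^2$. With probability at least $1-e^{-c(\kappa)n}$,*
$$\#\{i\in W:\ |Z_i^W(v)+u_i|\le1\}\le Cn/\sqrt\kappa$$
*for all $(v,u)\in\mathcal T$ with $\Gamma(v)\ge\kappa$, all $\theta\in\mathbb R$ and all $\rho\in[0,3/4]$. Here $c(\kappa)>0$, and $C$ does not depend on $\kappa$.*

*Proof.* Split $W$ into $\lceil\sqrt\kappa\rceil+2$ blocks of nearly equal size. Fix a block $S$ and put $W'=W\setminus S$, so that $|W'|\ge n/4$. Condition on all edge indicators except those of the sets $\{i\}\cup f$ with $i\in S$ and $f\subset W'$. Different nodes of $S$ now involve disjoint families of random edges.

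*A bound for fixed parameters.* In $Z_i^W(v)$, the edge $\{i\}\cup f$ of size $m$ has coefficient
$$g(f)=\frac1m\sum_{j\in f}v_j-\theta\Big(\rho-\frac1m\Big).$$
Let $j_1,\dots,j_M$ be distinct uniformly random nodes of $W'$, and put
$$\mathcal Q=\sum_{m\in\mathcal M}\mathsf E\,\varphi\big(g(\{j_1,\dots,j_{m-1}\})\big).$$
We have $q_m\binom{n-1}{m-1}\ge d_m-2\delta d\ge c_0d/2$, and all edge probabilities are $o(1)$. So (T3) gives, for $i\in S$,
$$\mathsf P(|Z_i^W(v)+u_i|\le1)\le C(d\mathcal Q)^{-1/2}.\tag{14}$$

Call a function $\xi$ of $j_1,\dots,j_M$ *controlled* if $\mathsf E\varphi(\xi)\le C\mathcal Q$. We have $\varphi(a+b)\le2\varphi(a)+2\varphi(b)$ and $\varphi(\lambda a)\le\max(1,\lambda^2)\varphi(a)$. So bounded linear combinations of controlled variables are controlled. In particular,
$$v_{j_1}-v_{j_2}=m\big(g(\{j_1,j_3,\dots,j_m\})-g(\{j_2,j_3,\dots,j_m\})\big)$$
is controlled, and by symmetry so is every $v_{j_1}-v_{j_s}$.

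Adding these differences, divided by $m$, to $g(\{j_1,\dots,j_{m-1}\})$ shows that
$$\xi_m=\Big(1-\frac1m\Big)v_{j_1}-\theta\Big(\rho-\frac1m\Big)$$
is controlled for each $m\in\mathcal M$. For distinct $m,m'\in\mathcal M$,
$$\Big(\rho-\frac1{m'}\Big)\xi_m-\Big(\rho-\frac1m\Big)\xi_{m'}=(1-\rho)\Big(\frac1m-\frac1{m'}\Big)v_{j_1}.$$
Since $\rho\le3/4$, the variable $v_{j_1}$ is controlled. Thus $d\mathcal Q\ge c\,\Gamma(v_{W'})$. The probability in (14) is therefore at most $C/\sqrt\kappa$ whenever $\Gamma(v_{W'})\ge\kappa/2$.

*Uniformity.* The expression $Z_i^W(v)+u_i$ is linear in $\zeta=((v,u),\theta,\theta\rho)\in\mathcal T\times\mathbb R^2$. In coordinates it equals $\zeta\cdot y_i$, where the vectors $y_i$, $i\in S$, are independent and have dimension $k'\le n/\ell^2+2$.

The slabs $\{y:|\zeta\cdot y|\le1\}$ cut at most $(n+1)^{2(k'+1)}=e^{o(n)}$ subsets from $|S|$ points. Apply (T4) with $\epsilon=\kappa^{-1/2}$. With probability at least $1-e^{-c(\kappa)n}$, the block $S$ contributes at most $C|S|/\sqrt\kappa$ nodes, simultaneously for all parameters with $\Gamma(v_{W'})\ge\kappa/2$.

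Take a union bound over the blocks. For a given $v$, at most one block has $\Gamma(v_S)>\Gamma(v)/2$. That block has at most $n/\sqrt\kappa$ nodes, and the bound applies to all the others. ∎

We now prove Lemma 4.9. We apply Lemma A.1 to two spaces for each small set $U$, described in the two cases below. There are $e^{o(n)}$ small sets, so w.h.p. all these applications hold together. We may therefore use them for $U=U(x)$.

Put $\rho=\mu+\tau/d\le3/4$ and $T_i=\rho D_{ii}-A_{ii}=\tau-F_{ii}-J_{ii}$. By (6),
$$Z_i^{\mathcal V}(x)=(Bx)_i-\theta T_i=T_i(x_i-\theta).$$
On $R$ we have $|T_i|\le2\tau$. It therefore suffices to bound the size of
$$\Omega=\{i\in R:\ |Z_i^{\mathcal V}(x)|\le1/2\}.$$
Since $|x_i|\le1$ on $R$, we have $K=\Gamma(x_U)+d\|x_R\|^2$.

**Case 1: $d\|x_R\|^2\le K^{1/4}$.** Then $\Gamma(x_U)\ge K/2$. By (3),
$$Z^{\mathcal V}(x)=Z^{\mathcal V}(x_U)+u+Nx_R,\qquad u\in\operatorname{span}\{\mathbf 1,\psi\}.$$
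We have $\|Nx_R\|^2\le CK^{1/4}$, so $|(Nx_R)_i|\le K^{1/4}$ for all but $CK^{-1/4}n$ nodes. Every other node of $\Omega$ satisfies $|Z_i^{\mathcal V}(x_U)+u_i-j|\le1$ for one of at most $CK^{1/4}$ integers $j$.

Apply Lemma A.1 with $W=\mathcal V$, $\kappa=K/2$ and $\mathcal T=\mathbb R^U\times\operatorname{span}\{\mathbf 1,\psi\}$. Each $j$ accounts for at most $CK^{-1/2}n$ nodes. Hence $|\Omega|\le CK^{-1/4}n$.

**Case 2: $d\|x_R\|^2>K^{1/4}$.** Consider the space
$$\mathcal P_U=\{(By_U+a\mathbf 1+b\psi)_R:\ y\in\mathbb R^n,\ a,b\in\mathbb R\}.$$
It has dimension at most $|U|+2$ and is determined by the edges that meet $U$. By (3) and (6), $\tau x_R$ differs from an element of $\mathcal P_U$ by $((N+F+J)x_R)_R$. This difference has norm at most $C\sqrt d\,\ell^{1/4}\|x_R\|$.

Let $v$ be the orthogonal projection of $x_R$ onto $\mathcal P_U$, and put $\xi=x_R-v$. Since $\tau\ge\sigma\sqrt{d\ell}$, we get $\|\xi\|\le C\ell^{-1/4}\sqrt{K/d}$. The vector $\xi$ is orthogonal to $\mathbf 1$ and $\psi$. Therefore
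$$\|B\xi\|=\|N\xi\|=o(1),\qquad\Gamma(v)\ge\tfrac12\Gamma(x_R)-d\|\xi\|^2\ge\tfrac13K^{1/4}.$$

For $i\in R$, let $u_i$ be the part of the sum $Z_i^{\mathcal V}(x_U+v)$ that comes from edges meeting $U$. Put $u_i=0$ on $U$. Then
$$Z_i^{\mathcal V}(x)=Z_i^R(v)+u_i+(B\xi)_i\qquad(i\in R).$$
So all but $o(n)$ nodes of $\Omega$ satisfy $|Z_i^R(v)+u_i|\le1$.

For a fixed $U$, condition on the edges that meet $U$. This leaves the law of the edges inside $R$ unchanged. The pair $(v,u)$ is then a fixed linear function of $(x_U,v,\theta,\theta\rho)\in\mathbb R^U\times\mathcal P_U\times\mathbb R^2$. It thus lies in a fixed space $\mathcal T$ of dimension at most $2|U|+4\le n/\ell^2$. Lemma A.1 with $W=R$ and $\kappa=K^{1/4}/3$ gives $|\Omega|\le CK^{-1/8}n$. ∎

## Appendix B. Proofs for Corollaries in Sections 4 and 5

### B.1. Proof of Corollary 4.3

Choose $M\ge3$ with $\frac12(\frac12-\frac1M)^2>a$. Take $\mathcal M=\{2,M\}$, $p_M=0$ and $p_2=4\sqrt{ad\ell}/n$. Choose $q_2$ and $q_M$ so that $d_2=d_M=d/2$. By (2), $\delta^2d=a\ell$, while $2\sigma^2=\frac12(\frac12-\frac1M)^2>a$. Theorem 4.2(b) applies. ∎

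### B.2. Proof of Corollary 4.4

We have $D_\circ=(1-\mu)D-F$. By Lemma 4.1, the matrix $D_\circ-(1-\mu)dI$ has norm $o(d)$ and maps $\mathbf 1$ to a vector of norm $O(\sqrt d)$. The proof of Lemma 4.1(iii) therefore gives
$$\Big\|I-L_\circ-\Pi_{\mathbf 1}-\frac\delta{1-\mu}\Pi_\psi\Big\|\le\frac C{\sqrt d}.$$
The Davis–Kahan theorem yields (9), and the proof ends as in Section A.2. ∎

### B.3. Proof of Corollary 5.2

By (2), the value of $\delta$ is of order $\epsilon$ both for each layer and for the union. All the expected degrees are of order $d$. Corollary 5.1 applies to each layer, and Theorem 4.2(b) applies to the union. ∎

### B.4. Proof of Corollary 5.3

Here $d\sim2s$, $\sigma\to1/6$ and $\delta d\sim\frac5{16}\sqrt{s\ell}$. Hence
$$\frac{\delta^2d}\ell\to\frac{25}{512}<\frac1{18}=\lim2\sigma^2,$$
and Theorem 4.2(b) applies.

For exact recovery we use the usual scheme of a rough estimate followed by a local vote. The layer of size two has $\delta^2d\sim\sqrt\ell/4$. By Corollary 5.1, Algorithm 1 on this layer w.h.p. makes $o(n)$ errors. Its $k$-means step can be solved exactly in polynomial time, since there are two centres in the plane. Move $o(n)$ nodes to make the two parts $\mathcal V_+$ and $\mathcal V_-$ equal in size. For the analysis, name the parts so that they agree with $\psi$.

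For each node $i$, count the edges of size six that contain $i$ and have their other five nodes in $\mathcal V_+$. Subtract the same count for $\mathcal V_-$, and call the result $\xi_i$. Label $i$ by the sign of $\xi_i$.

The edges of size six are independent of $\mathcal V_\pm$. Given these sets, $\psi_i\xi_i$ has mean $(\frac38+o(1))\sqrt{s\ell}$ and variance $(\frac1{16}+o(1))s$, uniformly in $i$. Bernstein's inequality gives $\mathsf P(\psi_i\xi_i\le0)\le n^{-9/8+o(1)}$. A union bound over $i$ completes the proof. ∎

## References

Ahn, K., Lee, K. and Suh, C. (2018). Hypergraph spectral clustering in the weighted stochastic block model. arXiv:1805.08956.

Bandeira, A. S. (2018). Random Laplacian matrices and convex relaxations. *Found. Comput. Math.* 18.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.

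Campbell, A., Luh, K. and O'Rourke, S. (2022). Extreme eigenvalues of Laplacian random matrices with Gaussian entries. arXiv:2211.17175.

Campbell, A., Luh, K. and O'Rourke, S. (2026). Universality for the extreme eigenvalues of Laplacian random matrices. arXiv:2610.09076.

Deng, C., Xu, X.-J. and Ying, S. (2023). Strong consistency of spectral clustering for the sparse degree-corrected hypergraph stochastic block model. arXiv:2309.10416.

Deng, S., Ling, S. and Strohmer, T. (2021). Strong consistency, graph Laplacians, and the stochastic block model. *J. Mach. Learn. Res.* 22. arXiv:2004.09780.

Dumitriu, I., Wang, H. and Zhu, Y. (2021). Partial recovery and weak consistency in the non-uniform hypergraph stochastic block model. arXiv:2112.11671.

Esseen, C.-G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* 9.

Feller, W. (1943). Generalization of a probability limit theorem of Cramér. *Trans. Amer. Math. Soc.* 54.

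Fernandez V, M., Stephan, L. and Zhu, Y. (2026). Achieving the Kesten–Stigum bound in the non-uniform hypergraph stochastic block model. arXiv:2604.20907.

[GD] Ghoshdastidar, D. and Dukkipati, A. (2017). Consistency of spectral hypergraph partitioning under planted partition model. *Ann. Statist.* 45. Statement numbers refer to arXiv:1505.01582.

Kawamoto, T. and Kabashima, Y. (2015). Limitations in the spectral method for graph partitioning: detectability threshold and localization of eigenvectors. arXiv:1502.06775.

Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *Ann. Statist.* 43.

Rudelson, M. and Vershynin, R. (2016). No-gaps delocalization for general random matrices. *Geom. Funct. Anal.* 26.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Wang, H.-X. (2023). Information-theoretic limits and strong consistency on binary non-uniform hypergraph stochastic block models. arXiv:2306.06845.

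Zhou, D., Huang, J. and Schölkopf, B. (2007). Learning with hypergraphs: clustering, classification, and embedding. *Advances in Neural Information Processing Systems* 19.
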